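# Resilient Coresets by Repairing a Uniform Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A resilient coreset summarizes a point set for clustering so that most points keep their representative when the distances are distorted. The main theorem of Bateni, Lattanzi, Monemizadeh and Norouzi-Fard (2026) asserts small resilient coresets for $k$-median in constant dimension. We give a short proof of its guarantees for the whole range of parameters. We draw a random assignment without looking at the input, and then repair a small fraction of it. The analysis rests on one variance computation and Hoeffding's inequality, and it improves the resiliency from $O(1/\log\varepsilon^{-1})$ to $O(\varepsilon^{1/7})$. We also show that the construction had to change: the algorithm named in the original theorem is not resilient under translations, and no algorithm that keeps points close to their representatives attains the stated bounds.

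## 1. Introduction

Clustering is often run on data that has been measured with noise, compressed or embedded, so one dataset comes in several versions with slightly different distances. Ahmadian et al. (2024) call an algorithm *resilient* if it makes nearly the same decisions on all such versions. Bateni et al. (2026) ask for the same property of a coreset, a small weighted set that approximates the cost of every choice of centers.

Their main result, Theorem 3.1, concerns subsets of the integer grid of side $\Delta$ in constant dimension $d$. For all $k$ and all $0<\varepsilon,\xi\le1$, it asserts a $(k,\varepsilon)$-coreset $S$ for $k$-median that is $\gamma$-resilient on $\xi$-close inputs, with

$$|S|=O\big(\varepsilon^{-d}k\log\Delta+d^{d/2}\varepsilon^{-2d-2}\log^2\Delta\big),\qquad \gamma=O\Big(\frac{\sqrt d\,(1+\xi)}{\log\varepsilon^{-1}}\Big).\tag{1}$$

The size bound hides a factor $2^{O(d)}$ (see their Claim A.1).

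**Our Contributions.** We obtain size $2^{O(d)}\varepsilon^{-d}k\log\Delta$ and $\gamma=16\varepsilon^{1/7}$, which implies (1). As in the original, the representatives are input points, each is weighted by the number of points assigned to it, and the output is always a coreset. The proof needs no random shift, quadtree, heavy cells or pivot grids, and it never follows a point through a perturbation.

Two differences should be stated plainly.

**(1) The algorithm is different.** The original theorem attributes (1) to a specific algorithm, RESILIENTCORESET. For that algorithm the claim is false (Theorem 4.1). What we prove is that another algorithm has all the asserted guarantees.

**(2) A point may be far from its representative.** The definition of a resilient coreset permits this, and (1) cannot be achieved for all parameters without it (Theorem 4.2).

**Overview and intuition.** Rather than compare two runs with each other, we compare each run with a *template*: an assignment to uniformly sampled points that depends only on the shared random bits. If every run stays close to the template, then any two runs are close.

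The template may not be a coreset, since it can miss distant points. We therefore cut the input into cells and reassign points until every cell carries exactly its true weight. Most points lie near a good set of centers, and we put these in coarse cells. There are far fewer coarse cells than samples, so their weights need little repair, and their sampling errors cancel. The other points go in fine cells, where any representative is accurate. These points are so few that we can afford to repair all of their weight.

**Related work.** The closest work is Bateni et al. (2026), which builds on the grids of Frahling & Sohler (2005); we know of no other proof of (1). Our cells adapt the exponential grids of Har-Peled & Mazumdar (2004). Sampling uniformly within the parts of a partition, and analyzing the result by concentration and a union bound over centers, is due to Chen (2009). Prabhu et al. (2026) apply Hoeffding's inequality to all parts at once, as we do. Our repair rule is the idea behind the classical maximal coupling of two distributions. Carmel & Krauthgamer (2026) study when an unrepaired uniform sample suffices. What we add is the observation that a coreset can be kept close to a single input-independent assignment.

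**Outline of the paper.** Section 2 gives the definitions. Section 3 contains the construction and its entire proof. Section 4 proves the two negative results, which Section 3 does not use.

## 2. Preliminaries

Let $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ with $n\ge2$. For a set $S$ with weights $w$ and a set of centers $C$, let $\mathrm{cost}(S,C)=\sum_{s\in S}w(s)\,\mathrm{dist}(s,C)$. Points of $P$ have weight 1, and $\mathrm{OPT}$ is the minimum of $\mathrm{cost}(P,C)$ over sets of $k$ centers. Write
$$\mathrm{err}(C)=|\mathrm{cost}(S,C)-\mathrm{cost}(P,C)|.$$
The set $S$ is a *$(k,\varepsilon)$-coreset* if $\mathrm{err}(C)\le\varepsilon\,\mathrm{cost}(P,C)$ for every set $C\subset\mathbb R^d$ of $k$ centers.

As in Bateni et al., points carry unique identifiers, which we take to be $[n]=\{1,\dots,n\}$. A perturbed point keeps its identifier.¹ An *assignment* is a map $\phi:[n]\to[n]$. It defines the weighted set $S$ in which $p_s$ has weight $|\phi^{-1}(s)|$, with points of weight zero omitted. Let $H(\phi,\phi')=|\{i:\phi(i)\ne\phi'(i)\}|$.

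**Definition 2.1** ($\xi$-close point sets). $P$ and $P'$ are *$\xi$-close* if for all $i,j$,
$$(1-\xi)\,\mathrm{dist}(p_i,p_j)\le\mathrm{dist}(p'_i,p'_j)\le(1+\xi)\,\mathrm{dist}(p_i,p_j).$$

**Definition 2.2** ($\gamma$-resilient coreset). A coreset algorithm is *$\gamma$-resilient* if its assignments $\phi,\phi'$ on any two $\xi$-close inputs, computed with shared randomness, satisfy $\mathbb E[2H(\phi,\phi')]\le\gamma n$.

Here $2H(\phi,\phi')$ is the size of the symmetric difference between the two sets of (point, representative) pairs, which is the quantity used by Bateni et al.

We use two standard facts.

**Covering.** For $0<\delta\le r$, a ball of radius $r$ splits into at most $(5r/\delta)^d$ pieces of diameter at most $\delta$. Indeed, a maximal subset with pairwise distances greater than $\delta/2$ has at most $(1+4r/\delta)^d$ points by volume, and its Voronoi regions give the pieces.

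**Hoeffding's inequality** (Hoeffding, 1963). If $X$ is a sum of independent variables confined to intervals of lengths $\ell_1,\ell_2,\dots$, then $\mathbb P[|X-\mathbb EX|>t]\le2\exp(-2t^2/\sum_i\ell_i^2)$ for all $t>0$.

¹ This convention is necessary. Every bijection from $\{n,2n,\dots,n^2\}$ to $\{1,\dots,n\}$ witnesses 1-closeness, and under a random bijection two fixed assignments with $o(n)$ representatives agree on only $o(n)$ points in expectation.

## 3. Resilient Coreset Construction

Set
$$\eta=\varepsilon^{1/7},\qquad m=\lceil4k(5/\varepsilon)^d\ln n\rceil .$$
If $n\le m$, we assign every point to itself. This output is exact, small enough, and the same for every input. So assume $n>m$, which gives $n>k$ and $n>5/\varepsilon$. Algorithm REPAIR has four steps.

**Step 1: Cells.** Take a set $A$ of $k$ centers with $V:=\mathrm{cost}(P,A)\le2\,\mathrm{OPT}$, for instance the best $k$ points of $P$. Let $\rho=V/(\eta n)>0$. Call $p\in P$ *inner* if $\mathrm{dist}(p,A)\le\rho$, and *outer* otherwise. There are at most $V/\rho=\eta n$ outer points. Use the covering fact to partition $P$ into nonempty *cells*:

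- Split the inner points into $N\le k(5/\eta^5)^d$ cells of diameter at most $\eta^5\rho=\eta^4V/n$.
- For $j=1,\dots,\lceil\log_2n\rceil$, split the points with $2^{j-1}\rho<\mathrm{dist}(p,A)\le2^j\rho$ into at most $k(10/\varepsilon)^d$ cells of diameter at most $\varepsilon2^{j-1}\rho$.

Every point is covered, because $\mathrm{dist}(p,A)\le V\le n\rho$. The cell of an outer point $p$ has diameter at most $\varepsilon\,\mathrm{dist}(p,A)$. We also regard cells as sets of identifiers.

**Step 2: Template.** Split $[n]$ into fixed blocks $B_1,\dots,B_m$, each of size at most $\lceil n/m\rceil\le2n/m$. Then
$$\sum_j|B_j|^2\le2n^2/m.\tag{2}$$
Draw *leaders* $u_1,\dots,u_m\in[n]$ independently and uniformly. The template $\tau$ assigns all of $B_j$ to $u_j$.

**Step 3: Repair.** The *load* of a cell $c$ is $L_c=|\tau^{-1}(c)|$, and its *vacancy* is $v_c=\max(|c|-L_c,0)$. Each cell $c$ keeps the $\min(L_c,|c|)$ smallest identifiers in $\tau^{-1}(c)$, and we set $\phi(i)=\tau(i)$ for these. Since $\sum_c|c|=n$, exactly $\sum_cv_c$ identifiers remain. From each cell $c$, independently draw one uniform *spare*, and assign $v_c$ of the remaining identifiers to it. Let $S$ be the weighted set defined by $\phi$.

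**Step 4: Test.** Let $Z$ be a fixed set such that every location within $V/\varepsilon$ of $P$ is within $\varepsilon V/n$ of $Z$. By the covering fact, we can take $|Z|\le n(5n/\varepsilon^2)^d\le n^{4d}$. Let $\mathcal C$ consist of the nonempty subsets of $Z$ with at most $k$ elements, so $|\mathcal C|\le n^{4dk}$. If $\mathrm{err}(C)\le2\varepsilon V$ for all $C\in\mathcal C$, output $\phi$ and $S$. Otherwise repeat Steps 2–4 with fresh random bits.

The only randomness that two runs need to share is the first template.

**Theorem 3.1.** *Let $k\in\mathbb N$ and $0<\varepsilon\le1$. On every set of $n$ points in $\mathbb R^d$, Algorithm REPAIR with parameter $\varepsilon/8$ returns a $(k,\varepsilon)$-coreset for $k$-median of size $2^{O(d)}\varepsilon^{-d}k\log n$. It is $16\varepsilon^{1/7}$-resilient for every $0<\xi\le1$.*

This implies (1): a subset of the grid has $\log n\le d\log(\Delta+1)$, and $\varepsilon^{1/7}\ln\varepsilon^{-1}\le7/e$.

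**Running time.** Like the original theorem, Theorem 3.1 makes no claim about running time. The test is exponential in $k$, and serves only to make the output a coreset with certainty. If we omit it and take $A$ from a polynomial-time constant-factor approximation, the algorithm runs in polynomial time. The analysis below then gives the same resiliency, and a $(k,O(\varepsilon))$-coreset with probability at least $1-2\eta$.

### 3.1. Analysis

We analyze the algorithm with parameter $\varepsilon$ and rescale at the end.

**Coreset guarantee.** After Step 3, the weight of $S$ inside each cell $c$ is exactly $|c|$. For any $C$, the function $\mathrm{dist}(\cdot,C)$ varies by at most $\mathrm{diam}(c)$ on $c$. Hence $c$ contributes at most $|c|\,\mathrm{diam}(c)$ to $\mathrm{err}(C)$. By Step 1,
$$\sum_{c\text{ outer}}|c|\,\mathrm{diam}(c)\le\varepsilon V,\qquad\sum_{c\text{ inner}}|c|\,\mathrm{diam}(c)\le V.\tag{3}$$

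**Lemma 3.2.** *If $S$ passes the test, it is a $(k,8\varepsilon)$-coreset.*

*Proof.* Let $C$ be any set of $k$ centers. If $\mathrm{cost}(P,C)>V/\varepsilon$, then (3) gives $\mathrm{err}(C)\le2V\le2\varepsilon\,\mathrm{cost}(P,C)$.

Otherwise every point of $P$ has a center within $V/\varepsilon$. Discard the centers farther than $V/\varepsilon$ from $P$, which changes neither cost since $S\subseteq P$. Move each remaining center by at most $\varepsilon V/n$ to a point of $Z$. This gives a member of $\mathcal C$, and changes each of the two costs by at most $\varepsilon V$. Therefore $\mathrm{err}(C)\le4\varepsilon V\le8\varepsilon\,\mathrm{OPT}\le8\varepsilon\,\mathrm{cost}(P,C)$. ∎

**Resiliency guarantee.** We need the first round to pass the test and to make few repairs. Both follow from one estimate.

**Lemma 3.3.** $\mathbb E\big[\sum_cv_c^2\big]\le2n^2/m$.

*Proof.* We have $L_c=\sum_j|B_j|\,\mathbf 1[u_j\in c]$, where the indicators are independent with mean $|c|/n$. So $\mathbb E[L_c]=|c|$, and
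$$\mathbb E[v_c^2]\le\mathrm{Var}(L_c)\le\frac{|c|}{n}\sum_j|B_j|^2 .$$
Sum over $c$ and apply (2). ∎

**Lemma 3.4.** *Each round fails the test with probability at most $2\eta$.*

*Proof.* View $S$ as a list of weighted draws, with weights added when draws coincide. The weight of the leader $u_j$ is the number of kept identifiers in $B_j$, and the weight of the spare of $c$ is $v_c$. Let $W$ be the sum of the squared weights of the draws. By (2) and Lemma 3.3, $\mathbb E[W]\le4n^2/m$. By Markov's inequality, with probability at least $1-\eta$,
$$W\le\frac{4n^2}{\eta m}.\tag{4}$$

Now condition on which cell contains each leader. This determines the weight of every draw, while the draws remain independent and uniform in their cells. Suppose that (4) holds, and fix $C\in\mathcal C$.

Let $X$ be the contribution of the draws in inner cells to $\mathrm{cost}(S,C)$. The draws in a cell $c$ have total weight $|c|$, so $\mathbb EX$ is exactly the cost of the inner points. A draw of weight $w$ contributes a value in an interval of length at most $w\eta^4V/n$. By (4), the squares of these lengths sum to at most
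$$\frac{W\eta^8V^2}{n^2}\le\frac{4\eta^7V^2}{m}=\frac{4\varepsilon V^2}{m}.$$
Hoeffding's inequality and $5^d\ge5d$ give
$$\mathbb P\big[|X-\mathbb EX|>\varepsilon V\big]\le2e^{-\varepsilon m/2}\le2n^{-10dk}.$$
By (3), the outer cells add at most $\varepsilon V$ to the error. A union bound over $\mathcal C$ shows that the test fails with conditional probability at most $2n^{-6dk}\le1/n\le\eta$. ∎

*Proof of Theorem 3.1.* Replace $\varepsilon$ by $\varepsilon/8$ throughout. The last proof shows that a round passes with probability at least $(1-\eta)^2>0$, so the algorithm stops almost surely. Lemma 3.2 gives the accuracy. The output contains at most $m$ leaders and one spare per cell, which gives the size.

For resiliency, let $\tau$ and $v_c$ refer to the first round. The vacancies of the outer cells sum to at most the number of outer points. For the $N$ inner cells we use Cauchy–Schwarz and Lemma 3.3. Since $N/m\le\eta^{2d}/(4\ln n)\le\eta^2/2$,
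$$\mathbb E\Big[\sum_cv_c\Big]\le\eta n+\sqrt{N\cdot2n^2/m}\le2\eta n.$$
If the first round passes, then $H(\phi,\tau)\le\sum_cv_c$. Otherwise $H(\phi,\tau)\le n$. By Lemma 3.4,
$$\mathbb E[H(\phi,\tau)]\le4\eta n.$$
A run on any other input $P'$ with the same identifiers has the same $\tau$, and its output $\phi'$ obeys the same bound. The triangle inequality gives $\mathbb E[2H(\phi,\phi')]\le16\eta n$. ∎

## 4. Hardness for Local Assignments

This section justifies the two differences noted in the introduction. Fix a constant $\lambda$. Call an algorithm *local* if its assignment always satisfies $\sum_i\mathrm{dist}(p_i,p_{\phi(i)})\le\lambda\varepsilon\,\mathrm{OPT}$. This inequality is the usual route to a grid-based coreset, and it is the route taken by Bateni et al.

**Theorem 4.1.** *Let $d=k=1$ and fix any sufficiently small $\varepsilon>0$. There are arbitrarily large inputs $P$, with translates $P'$, on which RESILIENTCORESET has $H(\phi,\phi')\ge(1/3-o(1))n$. In particular, it does not satisfy (1).*

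**Theorem 4.2.** *Let $d=2$ and $\xi=1/2$. No local algorithm satisfies (1) for all $k$, $\varepsilon$ and $\Delta$.*

### 4.1. Translating a Line

We recall RESILIENTCORESET in dimension one. After a shared random shift, it recursively splits every *heavy* dyadic interval. An interval of length $2^i$ is heavy if it holds at least $\delta\,\mathrm{OPT}/2^i$ points, where $\delta=\Theta(\varepsilon^4/\log\Delta)$. Every $y$-th level is a *pivot* level, with a shared random offset and $y=\Theta(\log\varepsilon^{-1})$. The leaves are grouped by their nearest ancestor at a pivot level, possibly the leaf itself. Each group is assigned to one of its own points.

*Proof of Theorem 4.1.* Let $n$ be a power of 4, and take $\Delta=2n$, $P=\{1,\dots,n\}$ and $P'=P+(n-1)/3$. Both inputs have $\mathrm{OPT}=n^2/4$. An interval of length $2^i$ within the range of the data is heavy exactly when $4^i\ge\delta n^2/4$. Let $i^*$ be the largest level at which this fails, and let $s$ be the interval length at the first pivot level at or above $i^*$. Both runs have the same $s=\Theta_\varepsilon(n/\sqrt{\log n})$.

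Ancestors of heavy intervals are heavy. So, apart from $O(s)=o(n)$ points near the ends, the leaves are at level $i^*$ and the groups are exactly the dyadic intervals of length $s$.

Since $n/s$ is a power of two, the fractional part of $(n-1)/(3s)$ is $1/3-o(1)$ or $2/3-o(1)$. Each such group of $P$ is therefore divided between two groups of $P'$, with at least $(1/3-o(1))s$ points in each part. The two parts have different representatives in $P'$, so at least one part changes its representative. ∎

The original argument breaks in its Lemma 3.6, which assumes that a point changes its representative only when the image of its own leaf is cut. An uncut leaf can still be separated from its representative.

### 4.2. Stretching a Grid

*Proof of Theorem 4.2.* Suppose such an algorithm exists. Let $q$ be large, and let $T=\Theta(\log^2q)$ be a power of two. Set $n=q^2$, $k=q$, $\varepsilon=q^{-1/8}$ and $\Delta=Tq$. Then (1) gives $|S|=O(q^{5/4}\log q)$ and $\gamma=O(1/\log q)$.

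Let $P_{a,b}$ place the identifier $(x,y)\in[q]^2$ at $(ax,by)$. Halving $a$ or $b$ gives a $1/2$-close input, so a chain of $2\log_2T$ close pairs joins $P_{T,1}$ to $P_{1,T}$. The assignments $\phi,\phi'$ on these two inputs therefore satisfy
$$\mathbb E[H(\phi,\phi')]=O(n\log T/\log q)=o(n).\tag{5}$$

Each of the two inputs is covered by $k$ squares of side $O(q\sqrt{T/k})$, so its optimum is $O(nq\sqrt{T/k})$. By locality and Markov's inequality, at least $9n/10$ of its points are within $O(\varepsilon q\sqrt{T/k})$ of their representatives. Divide this distance by the stretch $T$ to obtain
$$r=O(\varepsilon q/\sqrt{Tk})=O(q^{3/8}/\log q).$$
Thus $\phi$ changes $x$ by at most $r$ for $9n/10$ identifiers, and $\phi'$ changes $y$ by at most $r$ for $9n/10$ identifiers.

With at most $n/5$ exceptions, an identifier on which $\phi$ and $\phi'$ agree is then within $r$ of its representative in both coordinates. There are at most $|S|(2r+1)^2=O(q^2/\log q)=o(n)$ such identifiers. Hence $H(\phi,\phi')\ge(4/5-o(1))n$ always, contradicting (5). ∎

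## Impact Statement

This work is theoretical. Users of resilient coresets should note that a stable representative need not be a nearby one.
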